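# Optimally Debiased Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Without labels, some of the negatives in a contrastive loss come from the anchor's own class. Debiased objectives use $M$ additional positives to imitate the ideal loss, in which every negative has a different label. We determine how well any label-free algorithm can do this when the latent classes are equally likely. In the worst case, the unavoidable excess ideal loss is $1/M!$ up to a factor $e^{O(M)}$. Hence $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ positives are necessary and sufficient for accuracy $\varepsilon$, whereas the guarantee for the debiased loss asks for order $\varepsilon^{-2}$. In the limit of many negatives, our upper bound is independent of the temperature, the dimension and the number of classes. The loss attaining it exploits the fact that negatives arrive with positives of their own. Every loss that ignores this needs exponentially many positives, in the inverse temperature, to come within a constant of the ideal. By contrast, a closed-form loss on ordinary pairs comes within $0.45$.

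## 1 Introduction

Contrastive methods train an encoder $f$ to recognize a positive example $x^+$ of an anchor $x$ among $N$ negatives [4, 14]. At temperature $t$, they minimize

$$
\mathbb E\left[-\log\frac{e^{f(x)^\top f(x^+)/t}}{e^{f(x)^\top f(x^+)/t}+\sum_{i=1}^N e^{f(x)^\top f(x_i^-)/t}}\right]. \tag{1}
$$

Chuang, Robinson, Yen-Chen, Torralba and Jegelka [5] found that accuracy improves when labels are used to keep the anchor's class out of the negatives. They asked how far the gap to this *ideal loss* can be reduced without supervision, and gave two constructions. An inclusion–exclusion formula is exact, but requires $N$ additional positives. Their *debiased loss* uses only $M$, and at $t=1$ it approximates a large-$N$ form of the ideal loss to within $O(N^{-1/2}+M^{-1/2})$.

These results leave open how much of the gap is inherent. Positives are the scarce resource, since more data supplies more anchors and negatives but no more positives per anchor. We therefore ask for the smallest excess ideal loss that any algorithm can guarantee with $M$ additional positives and unlimited data.

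The answer decays factorially in $M$, and attaining it requires a different use of the batch. The losses of [5] treat negatives as independent draws from the data distribution. A batch, however, consists of groups of points that share a class. The other groups reveal whether the neighborhood of an anchor is occupied by one class or divided among many. This determines how strongly its negatives should be corrected.

Our contributions are as follows.

- We prove upper and lower bounds on the price of missing labels, over all algorithms. They determine the necessary number of positives asymptotically, including its leading constant, and identify when exact debiasing is possible (Theorem 1).
- We prove an exponential separation between losses that use the grouping of the negatives and losses that do not (Theorem 2 and Proposition 5).
- We construct an explicit loss with the optimal rate. Its empirical minimizer competes with the best encoder for the ideal loss, without any realizability assumption (Theorems 4 and 6).

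## 2 Related Work

**Contrastive Learning and False Negatives.** Arora et al. [1] introduced the latent class model, identified class collisions as an obstacle, and considered blocks of similar points. Later work studies the effect of collisions on downstream bounds and on optimal embeddings [2, 3, 13]. Luthra et al. [10] bound the gap between a standard and a true-negative loss by $\log(1+e^2/(K-1))$ for $K$ balanced classes at $t=1$. The corrections in [5, 15] build on positive-unlabeled learning [6, 8]. Recent generalization analyses include [7, 9]. Our subject is the error that remains when the sample size is unlimited.

**Moments and Grouped Samples.** Vandermeulen and Scott [17] show that groups of size $2K-1$ identify a general $K$-component mixture. Our groups may be much smaller than $K$, so the mixture need not be identifiable. Combining polynomial estimators with moment-matching lower bounds is a standard method in functional estimation [19].

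The closest technical precedent is the work of Shin et al. [16] on traces of powers of quantum states. They extrapolate power sums from the first $m$ by a truncated Newton–Girard recurrence, and bound the error in the $k$-th power sum by $k/m!$. We use the same recurrence. Our Lemma 3 bounds the *sum of the errors over all $k$* by $9/m!$. This is what keeps our bias from growing with the number of negatives.

## 3 Setup and the Price of Sampling Bias

We use the model of [5]. There are $K\ge2$ equally likely classes, whose distributions $p_1,\dots,p_K$ have disjoint supports. Put

$$
p=\frac1K\sum_c p_c,\qquad p_c^-=\frac1{K-1}\sum_{c'\ne c}p_{c'},\qquad \tau^+=\frac1K,\qquad \tau^-=1-\tau^+ .
$$

An encoder maps $\mathcal X$ to the unit sphere of $\mathbb R^d$. For a given encoder and anchor $x$, write

$$
h(x')=\exp\big((1+f(x)^\top f(x'))/t\big)\in[1,\kappa],\qquad \kappa=e^{2/t}.
$$

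Draw $c$ uniformly, and then independently draw $x,x^+\sim p_c$ and $x_i^-\sim p_c^-$. The ideal loss and its limit [15, 18] are

$$
L^N(f)=\mathbb E\log\frac{h(x^+)+\sum_{i=1}^Nh(x_i^-)}{(N+1)h(x^+)},\qquad
L^\infty(f)=\mathbb E\log\frac{\mathbb E_{p_c^-}h}{h(x^+)} . \tag{2}
$$

Thus $L^N$ is (1) with true negatives, minus $\log(N+1)$. Since the logarithm is $1$-Lipschitz on $[1,\infty)$, a variance bound gives

$$
|L^N(f)-L^\infty(f)|\le\kappa/\sqrt N . \tag{3}
$$

A *group* consists of independent draws from $p_c$, for a hidden uniform $c$. With $M$ additional positives, a learner observes independent groups $(x,x^+,v_1,\dots,v_M)$ of size $M+2$.

### 3.1 The Price of Sampling Bias

A learner knows $K,N,t$ and a class $\mathcal F$ of encoders. It observes $T$ groups and returns $\hat f\in\mathcal F$, possibly at random. Define

$$
\Delta(M;K,N,t)=\sup_{\mathcal X,\,d,\,\mathcal F\text{ finite}}\ \limsup_{T\to\infty}\ \inf_{\hat f}\ \sup_{p_1,\dots,p_K}\ \mathbb E\Big[L^N(\hat f)-\min_{f\in\mathcal F}L^N(f)\Big].
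$$

With labels, this quantity would be zero. Let

$$
\varepsilon_M=\frac{9}{(M+1)!}\Big(4+\log\big(1+4e^{2/t}/N\big)\Big).
$$

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following hold for all $M\ge1$, $K\ge2$, $t>0$ and $1\le N\le\infty$.*

*(a) $\Delta\le2\varepsilon_M$.*

*(b) If $K\ge M+3$ and $N\ge4(M+3)K$, then*

$$
\Delta\ \ge\ \frac{(c_0\lambda)^{M+2}}{(M+1)!}\log\big(2+e^{1/t}/N\big),\qquad
\lambda=\min\Big\{1,\frac{(M+3)(e^{1/t}-1)}{K}\Big\}.
$$

*(c) If $K\le M+2$, then $\Delta=0$.*

We have $\lambda=1$ for any $K$ at low enough temperature, and for $K=M+3$ at every $t\le1$. In particular,

$$
\frac{c_0^{M+2}\log2}{(M+1)!}\ \le\ \sup_{K,t}\Delta(M;K,\infty,t)\ \le\ \frac{72}{(M+1)!}.
$$

The least $M$ that guarantees excess loss $\varepsilon$ is therefore

$$
(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
$$

The same formula holds at each fixed $t\le1$, in the worst case over $K$ and $N$. Parts (b) and (c) also give an exact threshold. When $N\ge4(M+3)K$, missing labels cost nothing if and only if the group size is at least the number of classes.

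### 3.2 Anchor-wise Losses

Let $f_\#p$ be the law of an embedded data point. Call an objective *anchor-wise* if it has the form

$$
L(f)=\mathbb E\,\ell\big(f(x),f(x^+),f(v_1),\dots,f(v_M);\ f_\#p\big),
$$

where $\ell(\,\cdot\,;\mu)$ is bounded and measurable for each $\mu$. Any bounded loss whose negatives are drawn independently from $p$ takes this form once they are integrated out. Examples are the standard loss, both constructions of [5], and the hard-negative loss of [15].

**Theorem 2.** *Let $4\mid K$ and $\omega=\min\{N,e^{1/t}\}\ge K$. For every anchor-wise objective $L$, there are a $K$-class model and two encoders with $L(f_{\rm bad})\le L(f_{\rm good})$ and*

$$
L^N(f_{\rm bad})-L^N(f_{\rm good})\ \ge\ \log\frac{\sqrt{\omega/K}}{(M+2)\log\omega}-C,
$$

*where $C$ is an absolute constant.*

At $N=\infty$, an anchor-wise objective thus needs groups of size $\Omega(t\,e^{1/(2t)}/\sqrt K)$ to guarantee even constant excess loss.

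## 4 Grouped Contrastive Loss

Let $y_c$ be the share of class $c$ in a neighborhood of the anchor. From $M$ positives we can estimate, without bias, any polynomial of degree $M$ in the share of the anchor's class. The ideal loss behaves like $\log(1-y_c)$, which no polynomial approximates uniformly on $[0,1)$.

However, the polynomial only has to be accurate at the $K$ actual shares. These sum to one, and the groups of negatives reveal their first power sums. The next lemma turns this information into a suitable polynomial.

**Lemma 3.** *Let $m\ge2$. Let $y_1,\dots,y_K\ge0$ have sum $1$ and elementary symmetric polynomials $e_j$. Put*

$$
\chi(Y)=\sum_{j=0}^m(-1)^je_jY^{m-j},\qquad R_k(Y)=Y^k\bmod\chi(Y). \tag{4}
$$

*Then, for every $c$,*

$$
\sum_{k=0}^\infty\big|y_c^k-R_k(y_c)\big|\ \le\ \frac9{m!}.
$$

**Estimating an empty neighborhood.** Let $N$ be finite and set $m=M+1$. For $g:\mathcal X\to[0,1]$, consider

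$$
V_c(g)=\big(1-\mathbb E_{p_c^-}g\big)^N .
$$

If $g$ is the indicator of a set, this is the probability that no true negative falls in it. Let $a_c=\mathbb E_{p_c}g$ and $\mu_j=K^{-1}\sum_ca_c^j$. Given $B$ further groups $(u_{b,1},\dots,u_{b,m})$, these moments have the unbiased estimates

$$
\hat\mu_j=\frac1B\sum_{b=1}^B\prod_{i=1}^jg(u_{b,i}),\qquad 1\le j\le m.
$$

For any $\mu\in[0,1]^m$, with $\mu_0=1$, define

$$
\sigma=\frac{\mu_1}{\tau^-},\qquad \alpha=(1-\sigma)_+,\qquad \theta=(\sigma-1)_+,\qquad
P_j=K\sum_{i=0}^j\binom ji\frac{(-\theta)^{j-i}\mu_i}{(K-1)^i}.
$$

Then $P_1=\sigma-K\theta\in[0,1-\alpha]$. Apply Newton's identities with clipping: set $e_0=1$, $e_1=P_1$ and

$$
e_j=\operatorname{clip}_{[0,\ e_1e_{j-1}/j]}\Big(\frac1j\sum_{i=1}^j(-1)^{i-1}e_{j-i}P_i\Big),\qquad 2\le j\le m. \tag{5}
$$

Form $\chi$ as in (4), and let $R(Y)=(\alpha+Y)^N\bmod\chi(Y)$. Define weights $w_k(\mu)$ and an estimator by

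$$
R\Big(\frac a{K-1}-\theta\Big)=\sum_{k=0}^Mw_k(\mu)a^k,\qquad
\widehat V(g)=\sum_{k=0}^Mw_k(\hat\mu)\prod_{i=1}^kg(v_i). \tag{6}
$$

Repeated squaring computes the weights in $O(M^2\log(2N))$ arithmetic operations.

**The loss.** Put $g_s=1-\exp(-s(h-1)/(N+1))$. The identity $\log z=\int_0^\infty(e^{-s}-e^{-sz})\,ds/s$ gives

$$
L^N(f)=\mathbb E\Big[-\log h(x^+)+\int_0^\infty\big(1-(1-g_s(x^+))V_c(g_s)\big)\frac{e^{-s}}s\,ds\Big]. \tag{7}
$$

The *grouped loss* of a batch is the expression in brackets with $\widehat V$ in place of $V_c$. It uses no labels. We denote its expectation by $L_{\rm Grouped}(f)$.

Below, $\Lambda=(KN)^{CM}$ for an absolute constant $C$, which may change from line to line.

**Theorem 4.** *Let $M,B\ge1$ and $N<\infty$. Conditionally on the anchor's class $c$, every $g:\mathcal X\to[0,1]$ satisfies*

$$
\big|\mathbb E\widehat V(g)-V_c(g)\big|\le\frac9{(M+1)!}+\frac\Lambda{\sqrt B}.
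$$

*Moreover, every encoder satisfies*

$$
\big|L_{\rm Grouped}(f)-L^N(f)\big|\le\varepsilon_M+\frac{\Lambda(1+1/t)}{\sqrt B}.
$$

The function $g$ may depend on $(x,x^+)$, so the first bound also applies to other criteria. For example, take $g(x')=\mathbf 1\{h(x')\ge h(x^+)\}$. Then $\mathbb EV_c(g)$ is the top-1 retrieval accuracy against $N$ true negatives. As $B\to\infty$, it is recovered to within $9/(M+1)!$, whatever $N$ and $K$ are.

**Debiasing with pairs only.** For $N=\infty$, grouping helps even without additional positives. Let $(u,u')$ be an independent positive pair. For each anchor, put

$$
\bar h=\mathbb E_ph,\qquad r=\sqrt{\tau^+\,\mathbb E[h(u)h(u')]}\,\big/\,\bar h,
$$

and define

$$
L_{\rm Pair}(f)=\mathbb E\left[\log\frac{\bar h}{\tau^-h(x^+)}+\frac{\tau^+h(x^+)}{\bar h}\cdot\frac{\log(1-r)}r\right].
$$

**Proposition 5.** *For every $K\ge2$, $t>0$ and encoder $f$,*

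$$
0\le L^\infty(f)-L_{\rm Pair}(f)\le\frac{1+\sqrt2}{2e}<0.45 .
$$

A minimizer of $L_{\rm Pair}$ over any class is therefore within $0.45$ of the best ideal loss in that class. By Theorem 2, no anchor-wise objective with a fixed number of positives has such a guarantee at all temperatures.

```python
# pos : h(x+)
# a, b: values of h on the two halves of the other pairs in the batch
hbar = (a.mean() + b.mean()) / 2
r    = sqrt(min(tau_plus * (a*b).mean() / hbar**2, kappa / (kappa+1)))
loss = log(hbar/pos) + tau_plus * (pos/hbar) * log(1-r) / r
```

*Figure 1: A plug-in estimate of $L_{\rm Pair}$, up to an additive constant. It uses an ordinary batch of pairs.*

## 5 Theoretical Analysis: Generalization and Classification

Let $\mathcal S$ consist of $T$ independent batches, each containing one anchor group and $B$ negative groups. Let $f_{|\mathcal S}$ list the coordinates of all embedded points, with those of the negatives multiplied by $B^{-1/2}$. For independent uniform signs $\xi$, put

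$$
\mathcal R_{\mathcal S}(\mathcal F)=\mathbb E_\xi\sup_{f\in\mathcal F}\langle\xi,f_{|\mathcal S}\rangle .
$$

We make the usual measurability assumptions on $\mathcal F$. Let $L_{\rm Sup}(f)$ be the infimum of the softmax cross-entropy of linear classifiers on $f$, for the task with all $K$ classes.

**Theorem 6.** *Let $\hat f$ minimize the empirical grouped loss over $\mathcal F$. With probability at least $1-\delta$,*

$$
L^N(\hat f)\le\inf_{f\in\mathcal F}L^N(f)+2\varepsilon_M+\Lambda\Big(1+\frac1t\Big)\left(\frac1{\sqrt B}+\frac{\mathcal R_{\mathcal S}(\mathcal F)}T+\sqrt{\frac{\log(2/\delta)}T}\right).
$$

*In addition, every encoder satisfies*

$$
L_{\rm Sup}(f)\le\frac{L^N(f)+\log(N+1)}{1-e^{-N/(K-1)}} .
$$

The comparator in the first bound is the ideal loss itself. The second bound follows the familiar Jensen and class-coverage arguments [1, 2], and transfers the guarantee to classification.

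### 5.1 Discussion

**Sample size.** The factor $\Lambda$ is large, and we do not claim that it is optimal. It multiplies only terms that more data can remove. Our optimality claims concern the number of positives.

**Assumptions.** As in the theory of [5], the class probabilities are equal and known, and positives are independent draws from the anchor's class. Augmentations need not satisfy the last condition. The lower bound concerns learners that select from $\mathcal F$, with guarantees uniform over class distributions. We report no experiments.

## 6 Conclusion

In the latent class model, the cost of replacing labels by $M$ additional positives decays factorially, and no algorithm improves on this by more than an exponential factor. Using the grouping of the negatives removes an exponential dependence on the inverse temperature. It remains open to find the best total sample size at the optimal $M$, and to treat unequal class probabilities.

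## A Proofs of Theoretical Results

### A.1 Proof of Theorem 1

By (3), the values of $\Delta$ at $N$ and at $\infty$ differ by at most $2\kappa/\sqrt N$. It therefore suffices to treat finite $N$.

**Part (a).** We use Theorem 6, whose proof does not depend on this subsection. Since $\|f_{|\mathcal S}\|_2^2=T(2M+3)$, Massart's finite class lemma [12] gives $\mathcal R_{\mathcal S}(\mathcal F)\le\sqrt{2T(2M+3)\log|\mathcal F|}$. Take $B=T$ and $\delta=1/T$, and let $T\to\infty$. The ideal loss is bounded, so the bound $2\varepsilon_M+o(1)$ also holds in expectation, uniformly over the class distributions.

**Part (b).** Put $n=M+3$, $J=\lfloor K/n\rfloor$, $\kappa_0=e^{1/t}$ and $\gamma=(\kappa_0-1)/(N+1)$. Note that $n\ge4$ and $Jn\ge K/2$.

*Step 1: two indistinguishable models.* A data point is a tuple

$$
(b,\varphi,z,\zeta)\in\{0,\dots,J\}\times[0,2\pi)\times[0,1]\times\mathbb N .
$$

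The model with phase $\beta\in\{0,\pi/n\}$ has $J$ blocks of $n$ classes. In class $i\in\{0,\dots,n-1\}$ of block $b\ge1$, the first coordinate is $b$, and $\varphi$ has density

$$
\frac{1+\cos(\varphi-\beta-2\pi i/n)}{2\pi}.
$$

The remaining classes have $b=0$ and uniform $\varphi$. In all classes, $z$ is uniform and independent.

The tag $\zeta$ makes the supports disjoint. Partition $\{1,\dots,KW\}$ uniformly at random into $K$ sets of size $W$, one for each class. Each point draws its tag independently and uniformly from the set of its class.

A group has $n-1$ points. Given its block $b\ge1$, the joint density of its angles is proportional to

$$
\frac1n\sum_{i=0}^{n-1}\prod_{l=1}^{n-1}\big(1+\cos(\varphi_l-\beta-2\pi i/n)\big).
$$

The product is a trigonometric polynomial of degree $n-1$ in $\beta$. Averaging over $i$ removes every nonzero frequency, so the law of the untagged data does not depend on $\beta$.

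Now condition on the classes and untagged data of $T$ groups, and average over the partition. The law of the tags is invariant under permutations of $\{1,\dots,KW\}$, and they are distinct with probability at least $1-(Tn)^2/W$. Given that they are distinct, they form a uniform sequence of distinct tags. For each $T$, the total variation distance between the samples under the two phases therefore tends to zero as $W\to\infty$.

*Step 2: two encoders.* Let

$$
\vartheta=\frac N{K-1}\min\{1,n\gamma\},\qquad S=\lceil\vartheta\rceil,\qquad \rho=\frac1{6S}.
$$

Take an orthonormal family consisting of $S$ vectors for each block $b\ge1$ and $d'$ background vectors. For $\beta'\in\{0,\pi/n\}$, define $f_{\beta'}$ using $z$ as a random seed. It maps a point of block $b\ge1$ to each vector of that block with probability $\rho(1+\cos(\varphi-\beta'))$. In all other cases it chooses a uniform background vector. It ignores the tag.

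Under phase $\beta$, class $i$ of a block hits a given vector of that block with probability $\rho(1+Y_i)$, where

$$
Y_i=\tfrac12\cos(\beta-\beta'+2\pi i/n).
$$

Since $\sum_iY_i=0$, a true negative for this class hits the vector with probability $\rho(n-1-Y_i)/(K-1)$.

Rescale $h$ to be $\kappa_0$ on equal vectors and $1$ on distinct ones, which leaves (2) unchanged. Anchors at background vectors contribute at most $\kappa_0/d'$ in absolute value. For the other anchors we use (7). This gives

$$
L^N(f_{\beta'})=\frac JK\sum_{i=0}^{n-1}\Psi(Y_i)+O(\kappa_0/d'),
$$

where

$$
\Psi(Y)=\frac{1+Y}6\left[\int_0^\infty\big(1-(1-a(1+Y))H(Y)\big)\frac{e^{-s}}s\,ds-\frac{\rho(1+Y)}t\right],
$$

$$
a=a(s)=\rho(1-e^{-\gamma s}),\qquad H(Y)=\Big(1-\frac{a(n-1-Y)}{K-1}\Big)^N .
$$

Under either phase, the main term for $\beta'\ne\beta$ minus the main term for $\beta'=\beta$ equals

$$
\Gamma=-\frac JK\sum_{l=0}^{2n-1}(-1)^l\,\Psi\big(\tfrac12\cos(l\pi/n)\big).
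$$

The functional $F\mapsto\sum_{l=0}^{2n-1}(-1)^lF(\cos(l\pi/n))$ is supported on $n+1$ points. It annihilates the Chebyshev polynomials of degree below $n$. It takes the value $2n$ on the one of degree $n$, whose leading coefficient is $2^{n-1}$. It is thus $2n\,2^{1-n}$ times the divided difference at those points. The mean value theorem for divided differences gives

$$
\Gamma=-\frac{Jn}K\,\frac{4^{1-n}}{n!}\,\Psi^{(n)}(Y_*)\qquad\text{for some }|Y_*|\le\tfrac12. \tag{8}
$$

*Step 3: bounding the derivative.* Let $A(Y)=(1+Y)(1-a(1+Y))$. The integrand defining $\Psi$ is a polynomial in $Y$ with integrable coefficients, so

$$
-\Psi^{(n)}(Y)=\frac16\int_0^\infty(AH)^{(n)}(Y)\frac{e^{-s}}s\,ds .
$$

Fix $|Y|\le1/2$. Since $a\le1/6$, we have $A\ge0$, $A'\ge1/2$ and $A''=-2a$. The base of the power in $H$ lies in $[1-an/(K-1),1]\subset[1/2,1]$. All derivatives of $H$ are nonnegative, and $N\ge4nK$ implies

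$$
aH^{(n-2)}\le\frac{K-1}{N-n+2}H^{(n-1)}\le\frac{H^{(n-1)}}{4(n-1)} .
$$

Write $\nu=Na/(K-1)$. Leibniz's rule gives

$$
(AH)^{(n)}\ge\frac n2H^{(n-1)}-n(n-1)aH^{(n-2)}\ge H^{(n-1)}\ge(\nu/2)^{n-1}e^{-2n\nu}.
$$

The last step uses $N-n+2\ge N/2$, and $1-x\ge e^{-2x}$ on $[0,1/2]$.

Because $N/(N+1)\ge(K-1)/K$, we have $\vartheta\ge\lambda$. Hence $\vartheta/S\in[\lambda/2,1]$. For $\min\{n,1/\gamma\}\le s\le2n$,

$$
\tfrac12\min\{1,n\gamma\}\le1-e^{-\gamma s}\le2\min\{1,n\gamma\},
$$

so $\nu\in[\lambda/24,1/3]$. The integral of $e^{-s}/s$ over this range is at least

$$
e^{-2n}\log(2\max\{1,n\gamma\})\ \ge\ \tfrac12e^{-2n}\log(2+\kappa_0/N),
$$

since $2+\kappa_0/N\le3+2\gamma\le4\max\{1,n\gamma\}$. The integrand is nonnegative outside this range. By (8),

$$
\Gamma\ge\frac{4^{-n}e^{-3n}}{6\,n!}\Big(\frac\lambda{48}\Big)^{n-1}\log(2+\kappa_0/N). \tag{9}
$$

*Step 4: reduction to testing.* Choose $d'$ so large that the encoder with the wrong phase has excess loss at least $\Gamma/2$. Let $\mathcal F=\{f_0,f_{\pi/n}\}$, and draw the phase uniformly. By Step 1, for every $T$, any learner picks the wrong encoder with probability at least $1/2-o(1)$ as $W\to\infty$. Hence $\Delta\ge\Gamma/4$. The constants in (9) and the factor $n!/(M+1)!=n(n-1)$ can be absorbed into $c_0^{M+2}$.

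**Part (c).** Let $G_k=K^{-1}\sum_cp_c^{\otimes k}$ be the law of a group of size $k$. We use the classical antisymmetrization form of Newton's identities. For $k>K$,

$$
\sum_{\sigma\in S_k}\operatorname{sgn}(\sigma)\prod_{\text{cycles }O\text{ of }\sigma}K\,G_{|O|}(dx_O)
=\sum_{\mathbf c\in[K]^k}\Big(\sum_{\sigma:\,\mathbf c\circ\sigma=\mathbf c}\operatorname{sgn}\sigma\Big)\prod_ip_{c_i}(dx_i)=0 .
$$

Indeed, every $\mathbf c$ has a repeated entry, so its stabilizer contains a transposition. The $k$-cycles contribute a nonzero multiple of $G_k$, and all other terms involve smaller groups. By induction, every $G_k$ is a fixed linear combination of products of $G_1,\dots,G_K$, with permuted coordinates.

Substitute $p_c^-=(p-\tau^+p_c)/\tau^-$ into (2) and expand, as in [5]. This expresses $L^N(f)$ as an integral against a fixed combination of products of group laws. If $K\le M+2$, the learner can sample from $G_1,\dots,G_K$. So $L^N(f)$ has a bounded unbiased estimator based on $N+2$ observed groups. Minimizing its empirical average over a finite $\mathcal F$ gives $\Delta=0$. ∎

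### A.2 Proof of Theorem 2

Put $k=M+2$. If $k>\omega$, the claimed bound is negative and we may take equal encoders. Assume $k\le\omega$.

Let class $c$ be uniform on $\{c\}\times[0,1]$. Choose unit vectors $z_1,\dots,z_K$ with mutual inner products $1-t\log\omega\in[0,1)$. Match the classes in pairs, and give half of the pairs a parameter $u_1$ and the other half a parameter $u_2$. The encoder $f_{u_1,u_2}$ maps a fraction $u_i$ of class $c$ to its partner's vector, and the rest to $z_c$.

The embedded marginal is uniform on the $z_c$ for all parameters. Hence

$$
L(f_{u_1,u_2})=F_1(u_1)+F_2(u_2),\qquad L^N(f_{u_1,u_2})=\tfrac12\big(\psi(u_1)+\psi(u_2)\big),
$$

where $F_1,F_2$ are polynomials of degree at most $k$, and $\psi(u)$ is the ideal loss of a class with parameter $u$.

Let $U=1/\log\omega$ and $u_0=(K-1)/(\omega-1)$. We claim that

$$
\big|\psi(u)+\log\omega-\log\max\{1,u/u_0\}\big|\le5\qquad\text{for }0\le u\le U. \tag{10}
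$$

Rescale $h$ to take the values $1$ and $\omega$. Then $\mathbb E\log h(x^+)=(1-2u(1-u))\log\omega$ is within $2$ of $\log\omega$. Let $Z\in[1,\omega]$ be the average of $h$ over the positive and the $N$ negatives. Conditioning on $f(x)=z_c$ changes $\mathbb E\log Z$ by at most $u\log\omega\le1$.

Under this conditioning, $Z=1+\gamma(I+I^+)$, where

$$
\gamma=\frac{\omega-1}{N+1}\le1,\qquad I\sim\operatorname{Bin}\Big(N,\frac u{K-1}\Big),\qquad I^+\in\{0,1\}.
$$

Thus $\mathbb EZ\le3\max\{1,u/u_0\}$. Also $Z\ge\gamma(1+I)$ and $\mathbb E(1+I)^{-1}\le(K-1)/((N+1)u)$, so $\mathbb EZ^{-1}\le1/\max\{1,u/u_0\}$. The inequalities $-\log\mathbb EZ^{-1}\le\mathbb E\log Z\le\log\mathbb EZ$ prove (10). For $N=\infty$, the conditional value is $Z=1+u/u_0$, and the same bounds hold.

Let $o$ be the larger of the oscillations of $F_1$ and $F_2$ on $[0,U]$. By symmetry, assume it is that of $F_2$. Markov's inequality states that $\|F'\|_\infty\le2k^2\|F\|_\infty/U$ for a polynomial of degree $k$ on $[0,U]$. After centering, it gives $|F_i'|\le k^2o/U$.

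Put $J=\lceil\log_2(4k^2)\rceil$. The oscillation of $F_2$ on $[0,2^{-J}U]$ is at most $o/4$. Therefore one of the $J$ dyadic intervals covering $[2^{-J}U,U]$ contains points $u,u'$ with

$$
F_2(u)-F_2(u')\ge o/(2J).
$$

For $a=U/(2Jk^2)$, we have $F_1(a)-F_1(0)\le o/(2J)$. Hence $f_{\rm bad}=f_{a,u'}$ and $f_{\rm good}=f_{0,u}$ satisfy $L(f_{\rm bad})\le L(f_{\rm good})$. Since $u\le2u'$, (10) gives

$$
L^N(f_{\rm bad})-L^N(f_{\rm good})\ge\tfrac12\log(a/u_0)-11 .
$$

Finally, $J=O(\log\omega)$, so $a/u_0=\Omega\big(\omega/(Kk^2\log^2\omega)\big)$. ∎

### A.3 Proof of Lemma 3

For a power series, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Call $(e_0,\dots,e_m)$ *admissible* if

$$
e_0=1,\qquad 0\le e_1\le1,\qquad 0\le je_j\le e_1e_{j-1}\quad(2\le j\le m).
$$

Expanding the product $e_1e_{j-1}$ shows that the last condition holds for the elementary symmetric polynomials of any nonnegative numbers. Put $D(s)=\sum_{j=0}^m(-1)^je_js^j$.

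**Lemma A.1.** *If the sequence is admissible and $\eta=1-e_1+\frac29e_2>0$, then $\|1/D\|\le1/\eta$.*

We first deduce Lemma 3. Fix $y=y_c$, and let $e_j'$ be the elementary symmetric polynomials of the other entries. The relation $e_j=e_j'+ye_{j-1}'$ telescopes to

$$
\chi(y)=(-1)^me_m'.
$$

If $e_m'=0$, then $y$ is a root of $\chi$ and all errors vanish. Otherwise $y<1$ and $e_2>0$.

The errors $\epsilon_k=y^k-R_k(y)$ vanish for $k<m$. For $k\ge m$, they satisfy $\sum_{j=0}^m(-1)^je_j\epsilon_{k-j}=y^{k-m}\chi(y)$. Therefore

$$
\sum_k\epsilon_ks^k=\frac{(-1)^me_m's^m}{(1-ys)D(s)},\qquad\text{so}\qquad
\sum_k|\epsilon_k|\le\frac{e_m'}{1-y}\,\|1/D\| .
$$

Since $me_m'\le(1-y)e_{m-1}'$,

$$
\frac{e_m'}{1-y}=e_m'+\frac{ye_m'}{1-y}\le e_m'+ye_{m-1}'=e_m\le\frac{2e_2}{m!}.
$$

Lemma A.1 gives $\|1/D\|\le9/(2e_2)$. Multiplying the two bounds proves Lemma 3. ∎

*Proof of Lemma A.1.* Let $a=\sqrt{e_1^2-2e_2}$ and $b=e_1-a\ge0$. The assumption $\eta>0$ implies $a<1$. We compare $D$ with

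$$
\widetilde D(s)=(1-as)e^{-bs}=\sum_{j\ge0}(-1)^j\tilde e_js^j,\qquad
\tilde e_j=\frac{b^j+jab^{j-1}}{j!}\quad(j\ge1).
$$

Direct calculation gives $\tilde e_1=e_1$, $\tilde e_2=e_2$ and $j\tilde e_j\le e_1\tilde e_{j-1}$. For this proof, set $e_j=0$ when $j>m$. For $j\ge3$, both $e_j$ and $\tilde e_j$ then lie in $[0,2e_2/j!]$. Hence

$$
\|D-\widetilde D\|\le2e_2\sum_{j\ge3}\frac1{j!}\le\frac49e_2 .
$$

The series $1/\widetilde D=e^{bs}/(1-as)$ has nonnegative coefficients, so $\|1/\widetilde D\|=1/\widetilde D(1)$. Since the $\tilde e_j$ are nonincreasing, the alternating series bound gives

$$
\widetilde D(1)\ge1-e_1+e_2-\tilde e_3\ge1-e_1+\tfrac23e_2 .
$$

Expanding $1/D$ as a geometric series around $1/\widetilde D$ now yields

$$
\|1/D\|\le\frac1{\widetilde D(1)-\|D-\widetilde D\|}\le\frac1\eta. \qquad ∎
$$

### A.4 Proof of Theorem 4

Empirical moments need not be the moments of any $K$-class model. We therefore need the weights to be stable on the whole cube.

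**Lemma A.2.** *Each $w_k$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz on $[0,1]^m$ in the maximum norm.*

We prove this after the theorem. Since $w_0(0)=1$ and $g_s=O(s)$, the lemma also shows that the integral defining the grouped loss converges absolutely.

*Exact moments.* First use $\mu$ in place of $\hat\mu$ in (6), and put $y_c=a_c/(K-1)-\theta$. Then

$$
1-\mathbb E_{p_c^-}g=\alpha+y_c .
$$

Every $y_c$ is nonnegative. This is immediate if $\theta=0$. If $\theta>0$, then $\alpha=0$ and it follows from the display. Moreover, $P_j=\sum_cy_c^j$. The clipping in (5) is therefore inactive, and the $e_j$ are the elementary symmetric polynomials of the $y_c$.

Averaging (6) over the positives gives $R(y_c)$. If $e_1=0$, every $y_c$ is zero and there is no error. Otherwise, let $\epsilon_k$ be the errors in Lemma 3 for the numbers $y_c/e_1$. By homogeneity, $y_c^k-R_k(y_c)=e_1^k\epsilon_k$. Since $e_1\le1-\alpha$,

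$$
|R(y_c)-V_c(g)|\le\sum_{k=1}^N\binom Nk\alpha^{N-k}e_1^k|\epsilon_k|
\le\frac9{m!}\max_{k\ge1}\mathbb P\big(\operatorname{Bin}(N,1-\alpha)=k\big). \tag{11}
$$

*Estimated moments.* We have $\mathbb E|\hat\mu_j-\mu_j|\le\|g\|_\infty/\sqrt B$. By Lemma A.2, using $\hat\mu$ changes the expectation of (6) by at most $\Lambda\|g\|_\infty/\sqrt B$. Together with (11), this proves the first assertion.

*Integration over $s$.* Fix the anchor, and let $b(s)\le1$ be the maximum in (11) for $g=g_s$. Put

$$
s_1=\frac{N+1}{4\kappa},\qquad \beta=\frac{N\,\mathbb E_p(h-1)}{(N+1)\tau^-}.
$$

For $s\le s_1$, the quantity $z=s(h-1)/(N+1)$ is at most $1/4$, and $z/2\le g_s\le z$. Hence $1-\alpha=\sigma\le1/2$ and $N\sigma\in[\beta s/2,\beta s]$.

For $\sigma\le1/2$ and $|\varphi|\le\pi$, we have $|1-\sigma+\sigma e^{i\varphi}|\le e^{-\sigma\varphi^2/\pi^2}$. Fourier inversion then bounds each atom of $\operatorname{Bin}(N,\sigma)$ by $(N\sigma)^{-1/2}$. Each atom at $k\ge1$ is also at most $N\sigma$. Using $e^{-s}\le1/(1+s)$, we obtain

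$$
\int_0^\infty b(s)\frac{e^{-s}}s\,ds
\le\int_0^\infty\min\Big\{\beta s,\sqrt{\tfrac2{\beta s}}\Big\}\frac{ds}s+\int_{s_1}^\infty\frac{ds}{s(1+s)}
\le4+\log\Big(1+\frac{4\kappa}N\Big).
$$

Here the first integral on the right is at most $1+2\sqrt2$, and is read as zero if $\beta=0$.

Since $0\le1-g_s(x^+)\le1$, (7) and (11) bound the bias with exact moments by $\varepsilon_M$. Estimating the moments adds at most

$$
\frac\Lambda{\sqrt B}\int_0^\infty\min\{1,s\kappa\}\frac{e^{-s}}s\,ds\le\frac{\Lambda(2+2/t)}{\sqrt B}. \qquad ∎
$$

*Proof of Lemma A.2.* The functions $\alpha$ and $\theta$ take values in $[0,1]$ and are $2$-Lipschitz. Both $|P_j|$ and the Lipschitz constant of $P_j$ are at most $(6K)^j$. The sequence (5) is admissible for every $\mu$, so $0\le e_j\le1$. Induction in (5) shows that $e_j$ is $j(6K)^j$-Lipschitz.

Let $d_k$ be the coefficients of $1/D$. We claim that

$$
|d_k|\le3(k+1)e_1^k .
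$$

This is clear if $k=0$ or $e_1=0$. Otherwise, apply Lemma A.1 to the admissible sequence $e_j(\rho/e_1)^j$, with $\rho=k/(k+1)$. It gives $|d_k|(\rho/e_1)^k\le k+1$, and $\rho^{-k}\le3$.

The recurrence for the remainders gives

$$
\sum_{k\ge0}R_k(Y)s^k=\frac1{D(s)}\sum_{l+j\le M}(-1)^je_jY^ls^{l+j}.
$$

Every coefficient of $R_k$ is therefore at most $3m(k+1)e_1^{(k-M)_+}$ in absolute value.

Let $G$ be the matrix of multiplication by $\alpha+Y$ modulo $\chi$, in the basis $1,Y,\dots,Y^M$. For $0\le i\le M$, column $i$ of $G^n$ lists the coefficients of $\sum_k\binom nk\alpha^{n-k}R_{k+i}$. We have $e_1^{(k-M)_+}\le N^M(e_1+1/N)^k$ and $\alpha+e_1\le1$. For $n\le N$, the entries of $G^n$ are thus bounded by

$$
3m(N+m)N^M(\alpha+e_1+1/N)^n\le9m(N+m)N^M .
$$

The entries of $G$ are affine in $\alpha$ and the $e_j$. For matrices $G,G'$ arising from two inputs,

$$
G^N-G'^N=\sum_{n=0}^{N-1}G^n(G-G')G'^{\,N-1-n}.
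$$

Hence the coefficients of $R$, which form column $0$ of $G^N$, are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. The affine substitution in (6) increases these bounds by at most a factor $2^{O(M)}$. ∎

### A.5 Proof of Proposition 5

Fix the anchor and put $q_c=\mathbb E_{p_c}h/(K\bar h)$. These numbers are positive and sum to one, and $r^2=\sum_cq_c^2<1$. Let $q$ be the value for the anchor's class $c$. Then

$$
\mathbb E_{p_c^-}h=\frac{\bar h(1-q)}{\tau^-},\qquad \mathbb E_{x^+}\frac{\tau^+h(x^+)}{\bar h}=q .
$$

With the increasing function $\Phi(y)=-\log(1-y)/y$, it follows that

$$
L^\infty(f)-L_{\rm Pair}(f)=\mathbb E\,q\big(\Phi(r)-\Phi(q)\big).
$$

This is nonnegative because $r\ge q$.

For the upper bound, note that $r\le r_*=\sqrt{q^2+(1-q)^2}$ and $1-r_*=2q(1-q)/(1+r_*)$. Therefore

$$
q\big(\Phi(r_*)-\Phi(q)\big)=\frac q{r_*}\log\frac{1+r_*}{2q}+\Big(1-\frac q{r_*}\Big)\log(1-q).
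$$

The second term is nonpositive. Since $q\log(A/q)\le A/e$ for $A>0$, the first is at most $(1+r_*)/(2er_*)$. The claim follows from $r_*\ge1/\sqrt2$. ∎

### A.6 Proof of Theorem 6

Regard $g_s$ as an increasing function of the value of $h$. For $h,h'\ge1$,

$$
\int_0^\infty|g_s(h)-g_s(h')|\frac{e^{-s}}s\,ds=\Big|\log\frac{N+h}{N+h'}\Big|\le|\log h-\log h'| .
$$

Suppose that $\log h$ changes by $\Delta(x')$ at each point $x'$ of a batch. By Lemma A.2, the grouped loss changes by at most

$$
\Lambda\Big(|\Delta(x^+)|+\sum_i|\Delta(v_i)|+\frac1B\sum_{b,i}|\Delta(u_{b,i})|\Big).
$$

The loss vanishes when all values of $h$ equal $1$, so it is bounded in absolute value by $\Lambda/t$. For two encoders $f,f'$,

$$
t|\Delta(x')|\le\|f(x)-f'(x)\|_2+\|f(x')-f'(x')\|_2 .
$$

By Cauchy–Schwarz, the loss is $(\Lambda/t)$-Lipschitz in the Euclidean norm of its batch's coordinates in $f_{|\mathcal S}$.

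Maurer's contraction inequality [11] states that composing vector-valued functions with $A$-Lipschitz real functions gives a Rademacher average at most $\sqrt2A$ times the coordinatewise one. The unnormalized Rademacher average of our loss class is therefore at most $(\Lambda/t)\mathcal R_{\mathcal S}(\mathcal F)$. Symmetrization and McDiarmid's inequality [12] show that, with probability at least $1-\delta$, the empirical and expected grouped losses differ uniformly over $\mathcal F$ by at most

$$
\frac\Lambda t\left(\frac{\mathcal R_{\mathcal S}(\mathcal F)}T+\sqrt{\frac{\log(2/\delta)}T}\right).
$$

Applying this bound and Theorem 4 to both $\hat f$ and a comparator proves the first assertion.

For the second, let $\bar f_c=\mathbb E_{p_c}f$. For an anchor of class $c$, put

$$
A_{c'}=\exp\big(f(x)^\top(\bar f_{c'}-\bar f_c)/t\big),\qquad A=\sum_{c'\ne c}A_{c'}.
$$

Let $I$ be the set of classes that occur among the true negatives. Condition on the anchor and on all classes, apply Jensen's inequality to log-sum-exp, and discard repeated classes. Concavity of $\log(1+\cdot)$ then gives

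$$
L^N(f)+\log(N+1)\ge\mathbb E\log\Big(1+\sum_{c'\in I}A_{c'}\Big)\ge\mathbb E\left[\frac{\sum_{c'\in I}A_{c'}}A\log(1+A)\right].
$$

Given the anchor, each $c'\ne c$ belongs to $I$ with probability at least $1-e^{-N/(K-1)}$. Finally, $\mathbb E\log(1+A)$ is the cross-entropy of the linear classifier with rows $\bar f_c/t$, so it is at least $L_{\rm Sup}(f)$. ∎
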